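# Minimax rates for the tomography of piecewise constant images from few views

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse regression model of computed tomography when $n$ noisy line integrals are taken in at most $p$ directions. The image is piecewise constant. Its grey levels are unknown, its jumps are bounded away from zero, and its edges are uniformly separated curves of Hölder smoothness $\gamma\ge2$. For Gaussian errors and every $p$ between a constant $p_0$ and $n$, the minimax integrated squared error over all deterministic designs and all estimators is of exact order $(n\log p)^{-\gamma/(2\gamma+1)}$. We also find the exact order of the Hausdorff error for the edges. Hence a fixed number of views, depending only on the image class, attains the optimal exponent. The directions of these views depend on $n$. With equally spaced directions, at least a constant times $n^{1/(2\gamma+1)}$ views are needed for the same accuracy.

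## 1. Introduction

A computed tomography (CT) scanner sends X-rays through a slice of a body and records how much each ray is weakened. Rays sharing one direction form a *view*, and in many applications only few views can be taken. We ask how much accuracy is lost when the number of views is restricted while the total number of measurements is held fixed. We work in the inverse regression model
$$Y_k=\mathcal Rg(z_k)+\varepsilon_k,\qquad k=1,\dots,n,\tag{1.1}$$
with independent centred errors. The design point $z=(s,\phi)$ describes the ray $\{x:x\cdot e_\phi=s\}$, where $e_\phi=(\cos\phi,\sin\phi)$ and $|s|<1$. The operator $\mathcal R$ is the normalized Radon transform
$$\mathcal Rg(s,\phi)=\frac1{2\sqrt{1-s^2}}\int g(se_\phi+te_\phi^\perp)\,dt .$$
See Natterer (1986) for background.

The statistical theory of this problem mostly assumes that all directions are available (Johnstone and Silverman, 1990; Korostelev and Tsybakov, 1993; Kerkyacharian et al., 2010). Our starting point is the work of Kutta, Bissantz, Chown and Dette (2019). They treat (1.1) on a grid with about $\sqrt n$ equally spaced views, and for smooth images they prove uniform rates and a limit theorem for the residuals. Images with edges were studied by Candès and Donoho (2002) in the white noise model with all directions. For $C^2$ edges they showed that the optimal exponent of the integrated squared error is $2/5$ on the scale of $n$.

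Much less is known for few views. Gardner and McMullen (1980) proved that four suitable views determine a convex body. Gardner and Kiderlen (2007) gave a consistent estimator in that setting, without a rate, and Dulio et al. (2008) obtained related stability estimates. For images with edges, the compressed sensing guarantees of Alberti et al. (2023) require a number of views that grows polynomially with the desired accuracy. Experiments suggest that far fewer views suffice for piecewise constant images (Storath et al., 2015).

We determine the statistical value of the number of views for piecewise constant images with separated $C^\gamma$ edges, $\gamma\ge2$, and jumps bounded below. No convexity is assumed, and the topology and grey levels are unknown. For Gaussian errors and $p_0\le p\le n$, the best design with at most $p$ views has minimax risks of order
$$\Big(\frac1{n\log p}\Big)^{\frac\gamma{2\gamma+1}}\qquad\text{and}\qquad\Big(\frac{\log n}{n\log p}\Big)^{\frac\gamma{2\gamma+1}}$$
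for the integrated squared error and the Hausdorff error of the edges, respectively. Beyond a constant, additional views therefore act only through the effective sample size $n\log p$. To our knowledge, it was not known that a bounded number of views can attain the optimal exponent, even for smooth convex bodies. The upper bounds hold for all sub-Gaussian errors.

The construction has three ingredients.

1. Differences of nearly parallel views estimate the moments of $g$ along each ray. These locate the edges as in Prony's method, which Milanfar et al. (1995) used for polygons. A multiresolution criterion of the type of Nemirovski (1985) and Davies and Kovac (2001) turns this into a pilot estimator that loses a small power of $n$.
2. To remove this loss, we separate the edges met by one ray by solving a system of convolution equations, as in multichannel deconvolution (Casey and Walnut, 1994; De Canditiis and Pensky, 2006). Some frequencies are amplified strongly, much as in Johnstone and Raimondo (2004). We show that boundedly many angular scales make these frequencies so rare that the *average* amplification is bounded.
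3. Rays that meet an edge at a small angle are the most informative. Weighting them properly gains the factor $\log p$.

Section 2 introduces the image class, the design and the estimator. Section 3 states the results. The proofs are given in two appendices.

## 2. Estimation from few views

### 2.1. Images and their edges

Fix $\gamma\ge2$ and $\kappa,L>0$. The $C^\gamma$ norm controls the derivatives up to order $\lceil\gamma\rceil-1$ and the Hölder constant, of exponent $\gamma-\lceil\gamma\rceil+1$, of the last one.

**Definition 2.1.** The class $\mathcal G$ consists of all Borel functions $g:\mathbb R^2\to[-L,L]$ that vanish outside $\mathcal B=\{|x|\le1/2\}$ and are locally constant off a nonempty compact set $\Gamma(g)$ with the following property. Each $x\in\Gamma(g)$ is the origin of orthonormal coordinates in which, within the square $(-\kappa,\kappa)^2$,

- $\Gamma(g)$ is the graph of a function $\rho$ with $\rho(0)=\rho'(0)=0$ and $\|\rho\|_{C^\gamma}\le L$;
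- $g$ is constant on either side of the graph, and the two values differ by at least $\kappa$.

We write $T(y)$ for a unit tangent at $y\in\Gamma(g)$ and $d_H$ for the Hausdorff distance. A random variable $Z$ *has scale* $\sigma$ if $\mathbb Ee^{uZ}\le e^{u^2\sigma^2/2}$ for all $u\in\mathbb R$. We assume that all errors have scale $\sigma$. Positive constants $c,C$ depend only on $\gamma,\kappa,L,\sigma$, and $n$ is assumed to exceed such a constant.

An angle $\phi$ defines coordinates $s=x\cdot e_\phi$ and $t=x\cdot e_\phi^\perp$. The line $\{s=s_0\}$ is called *$\alpha$-transversal* for $g$, where $0<\alpha\le1$, if
$$|y\cdot e_\phi-s_0|+|T(y)\cdot e_\phi|\ge\alpha\qquad\text{for all }y\in\Gamma(g).$$
For $\Lambda\in\mathbb N$ put $\Phi_\Lambda=\{\pi j/\Lambda:0\le j<\Lambda\}$.

**Proposition 2.2.** *Let $g\in\mathcal G$.*

*(i) For each $x\in\Gamma(g)$, all but at most $C\Lambda^{3/4}$ angles in $\Phi_\Lambda$ give a $1/\Lambda$-transversal line through $x$.*

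*(ii) Let $\{s=s_0\}$ be $\alpha$-transversal. Over $|s-s_0|\le\alpha/2$, the set $\Gamma(g)$ consists of $k\le C/\alpha$ graphs $\rho_1<\dots<\rho_k$ with slopes at most $2/\alpha$ and gaps at least $c\alpha$. Off these graphs,*
$$g(s,t)=\sum_{i=1}^kc_i\,\mathbf 1\{t>\rho_i(s)\},\qquad |c_i|\ge\kappa.\tag{2.1}$$

Fix $\Lambda_0$ so large that (i) always leaves at least one angle, and put $\alpha_0=1/\Lambda_0$. Let the integer $k_0\ge2$ bound $k$ in (ii) for $\alpha=\alpha_0$. Define
$$m_{\phi,r}g(s)=\int t^rg(s,t)\,dt,\qquad \|f\|_I=\sup_{J\subset I}|J|^{-1/2}\Big|\int_Jf\Big|,\qquad \|g\|_*=\max_{\phi\in\Phi_{\Lambda_0},\ 0\le r\le r_0}\|m_{\phi,r}g\|_{\mathbb R},$$
where $J$ runs through bounded intervals. The integer $r_0$ is fixed by the next result.

**Proposition 2.3.** *There are $r_0\ge2$ and $\omega_0>0$, depending only on $\mathcal G$, with the following property. Let $g,\tilde g\in\mathcal G$ satisfy $\|g-\tilde g\|_*\le\omega_0$. Let $\phi\in\Phi_{\Lambda_0}$, and let $\{s=s_0\}$ be $\alpha_0$-transversal for $\tilde g$. Then over $I=[s_0-\alpha_0/4,s_0+\alpha_0/4]$ both images have the form (2.1) with the same $k$. The displacements $\delta_i=\rho_i-\tilde\rho_i$ and the jumps satisfy*
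$$\|\delta_i\|_{C^\gamma(I)}\le C,\qquad \|\delta_i\|_I+|c_i-\tilde c_i|\le C\|g-\tilde g\|_* .$$

### 2.2. Design

A *design with at most $p$ views* is any deterministic list of at most $n$ rays with at most $p$ distinct directions. Repetitions are allowed.

Our design depends on a bandwidth $N$ with
$$n/\log n\le N^{2\gamma+1}\le n\log n.\tag{2.2}$$
Put
$$R=n^{1/(32\gamma(4k_0+2))},\qquad S=R^{1/(16r_0)},\qquad\Lambda=\lfloor\min(p/2,R)^{1/6}\rfloor .$$
Let $M$ be the smallest integer with $S^{M-r_0}\ge n$. It does not depend on $n$.

The view with *base angle* $\phi$ and *slope* $a$ consists of rays on which $s+at$ is constant. We use three blocks of views, all measured separately.

| Block | Base angles | Slopes |
|---|---|---|
| I | $\Phi_{\Lambda_0}$ | $lS^{-j}$ for $0\le l<M$, $2\le j\le M$ |
| II | $\Phi_{\Lambda_0}$ | $lR^j/N$ for $0\le l<k_0$, $0\le j\le4k_0$ |
| III | $\Phi_\Lambda$ | $l/(\Lambda N)$ for $0\le l<\Lambda^5$ |

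Blocks I and II contain boundedly many views, and block III contains $\Lambda^6\le p/2$. We take $p_0=p_0(\gamma,\kappa,L)$ so large that, for $p\ge p_0$ and large $n$, there are at most $p$ views and $\Lambda$ exceeds $\Lambda_0$ and the constants needed in Sections A.3 and B.3.

Each block shares $n/3$ rays equally among its views, rounding down. For a view with unit normal $e$ and $q$ rays, we cut $[-1/2,1/2]$ into $q$ equal cells $A_k$ and use one ray $\{x\cdot e=s_k\}$ with $s_k\in A_k$. If $\Psi(x)=F(x\cdot e)$, we estimate $\int g\Psi$ by
$$\langle Y,\Psi\rangle=\sum_k2\sqrt{1-s_k^2}\;Y_k\int_{A_k}F .$$
This notation is extended linearly to sums of such functions attached to different views.

### 2.3. The two-step estimator

Put
$$\omega=R^{1/4}n^{-1/2},\qquad H=(RN/n)^{1/2},\qquad\ell=N^{-3/4}.$$

**First step.** Define $c_{rl}$ by $\sum_{l=0}^{M-1}c_{rl}l^j=r!\,\mathbf 1\{j=r\}$ for $0\le j<M$. A *grid interval* is an interval $J\subset[-1/2,1/2]$ with distinct endpoints in $-1/2+\mathbb Z/n$. Expand $\mathbf 1_J=\sum_\xi\lambda_\xi e^{i\xi s}$ in the orthonormal basis $\{e^{i\xi s}:\xi\in\pi(2\mathbb Z+1)\}$ of $L^2[-1/2,1/2]$. Using block I, set
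$$F_j(u)=\sum_{\substack{S^{j-2}\le|\xi|<S^{j-1}\\|\xi|\le n}}\frac{\lambda_\xi\,e^{i\xi u}}{(i\xi S^{-j})^r},\qquad \hat m_{\phi,r}(J)=\Big\langle Y,\sum_{j=2}^M\sum_{l=0}^{M-1}c_{rl}F_j(s+lS^{-j}t)\Big\rangle .$$
Let $\hat{\mathcal G}$ be the set of all $f\in\mathcal G$ such that
$$\Big|\hat m_{\phi,r}(J)-\int_Jm_{\phi,r}f\Big|<\omega|J|^{1/2}$$
for all $\phi\in\Phi_{\Lambda_0}$, all $r\le r_0$ and all grid intervals $J$. If $\hat{\mathcal G}$ is empty, we return a fixed element of $\mathcal G$. Otherwise we pick a *pilot* $\tilde g\in\hat{\mathcal G}$.

**Second step.** Let $\mathcal X$ be a maximal $H$-separated subset of $\Gamma(\tilde g)$. For $x\in\mathcal X$ choose $\phi_x\in\Phi_{\Lambda_0}$ whose line through $x$ is $\alpha_0$-transversal for $\tilde g$. Let $(s,t)$ be the coordinates of $\phi_x$, now centred at $x$. Let $\tilde\rho$ be the graph through $x$ and $\tilde c$ its jump. For $f\in\hat{\mathcal G}$, let $\delta_x(f)$ be the displacement at $s=0$ of the corresponding graph of $f$. It is well defined by Lemma 3.1 below. We now estimate $\delta_x(g)$.

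Fix an even $W\in C_c^\infty(-1,1)$ with $0\le W\le1$ and $W=1$ on $[-1/2,1/2]$. Put $\mu(\xi)=W(\xi/N)-W(R\xi/N)$. Let $\Phi(x)$ be the set of angles in $\Phi_\Lambda$ whose line through $x$ is $1/\Lambda$-transversal for $\tilde g$. We use the following *groups* of views, each with a frequency set $\Xi$:

- the views of block II with base angle $\phi_x$, with $\Xi=\{N/(2R)\le|\xi|\le N/\Lambda\}$;
- for each $\phi\in\Phi(x)$, the views of block III with base angle $\phi$, with $\Xi=\{N/\Lambda<|\xi|\le N\}$.

Consider one group, with base angle $\phi$ and slopes $a_l$. Let $(s',t')$ be the coordinates of $\phi$ centred at $x$. The line $\{s'=0\}$ meets $\Gamma(\tilde g)$ at heights $t_1,\dots,t_k$, labelled so that $t_1=0$. Put
$$\beta=\frac{T(x)\cdot e_\phi}{T(x)\cdot e_{\phi_x}},\qquad\text{so that}\quad1/\Lambda\le|\beta|\le\Lambda_0.$$
For $\xi\in\Xi$, let $b(\xi)$ be the solution of smallest Euclidean norm of
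$$\sum_lb_l(\xi)\,e^{i\xi a_lt_j/\beta}=\mathbf 1\{j=1\},\qquad j=1,\dots,k.\tag{2.3}$$
These weights keep the edge through $x$ and cancel all other edges on the line.

**Proposition 2.4.** *The system (2.3) is solvable for all $\xi\in\Xi$. In block II, $\int_\Xi|b(\xi)|^4d\xi\le CN$. In block III, $|b(\xi)|^2\le2\Lambda^{-5}$.*

For each group define
$$G_l(u)=\frac1{2\pi}\int_\Xi\mu(\xi)b_l(\xi)e^{i\xi u}d\xi,\qquad \Psi=\sum_lW\Big(\frac{s'+a_lt'}{\beta\ell}\Big)G_l\Big(\frac{s'+a_lt'}\beta\Big),\qquad Z=\langle Y,\Psi\rangle-\int\tilde g\Psi .$$
These are real, because $b(-\xi)=\overline{b(\xi)}$. Write $Z_{\rm II}$ for the group from block II, and $Z_\phi,\beta_\phi$ for the groups from block III. Set
$$\hat\delta_x=-\frac1{\tilde c}\Big(Z_{\rm II}+\sum_{\phi\in\Phi(x)}w_\phi Z_\phi\Big),\qquad w_\phi=\frac{|\beta_\phi|^{-1}}{\sum_{\phi'\in\Phi(x)}|\beta_{\phi'}|^{-1}} .$$
Finally, let $\hat g$ minimize $\sum_{x\in\mathcal X}|\delta_x(f)-\hat\delta_x|$ over $f\in\hat{\mathcal G}$, up to $1/n$. Define $\hat g_\infty$ in the same way with the maximum in place of the sum.

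The set $\hat{\mathcal G}$ is $L^1$-open in $\mathcal G$, and both criteria are $L^1$-continuous by (B.2). All images can therefore be chosen measurably from a countable dense subset of $\mathcal G$.

## 3. The minimax rates

We first describe the accuracy of the pilot, and then bound the bias and the random error of the second step. In the three lemmas, $g\in\mathcal G$, $p_0\le p\le n$, and (2.2) holds.

**Lemma 3.1.** *We have $\mathbb P(g\in\hat{\mathcal G})\ge1-1/n$. Any $f,\tilde g\in\hat{\mathcal G}$ satisfy $\|f-\tilde g\|_*\le C\omega$. Moreover:*

*(i) the displacements in Proposition 2.3 are at most $H$ in absolute value for $|s-s_0|\le\alpha_0/8$;*

*(ii) $d_H(\Gamma(f),\Gamma(\tilde g))\le H$;*

*(iii) $|f-\tilde g|\le C\omega$ at all points farther than $H$ from $\Gamma(\tilde g)$.*

The next two statements are conditional on block I, on the event $\{g\in\hat{\mathcal G}\}$.

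**Lemma 3.2.** *For all $x\in\mathcal X$,*
$$|\mathbb E\hat\delta_x-\delta_x(g)|\le C\big(N^{-\gamma}+R^{-1/4}(N/n)^{1/2}\big).$$

**Lemma 3.3.** *For all $x\in\mathcal X$, the variable $\hat\delta_x-\mathbb E\hat\delta_x$ has scale $C(N/(n\log p))^{1/2}$.*

Balancing these bounds gives the first main result.

**Theorem 3.4.** *Let the errors be independent with scale $\sigma$, and let $p_0\le p\le n$. For the design of Section 2.2 with $N^{2\gamma+1}=n\log p$,*
$$\sup_{g\in\mathcal G}\mathbb E\big[\|\hat g-g\|_{L^1}+\|\hat g-g\|_{L^2}^2\big]\le C(n\log p)^{-\frac\gamma{2\gamma+1}} .$$
*For the design with $N^{2\gamma+1}=n\log p/\log n$,*
$$\sup_{g\in\mathcal G}\mathbb E\,d_H\big(\Gamma(\hat g_\infty),\Gamma(g)\big)\le C\Big(\frac{\log n}{n\log p}\Big)^{\frac\gamma{2\gamma+1}} .$$

For lower bounds the class must not be degenerate. In the remaining statements we therefore assume that $\kappa$ is sufficiently small and $L$ sufficiently large, depending only on $\gamma$.

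**Theorem 3.5.** *Let the errors be independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and let $2\le p\le n$. For every design with at most $p$ views and all estimators $\check g$ and $\check\Gamma$,*
$$\sup_{g\in\mathcal G}\mathbb E\|\check g-g\|_{L^2}^2\ge c(n\log p)^{-\frac\gamma{2\gamma+1}},\qquad\sup_{g\in\mathcal G}\mathbb E\,d_H(\check\Gamma,\Gamma(g))\ge c\Big(\frac{\log n}{n\log p}\Big)^{\frac\gamma{2\gamma+1}} .$$

**Corollary 3.6.** *For Gaussian errors, the rates in Theorem 3.4 are minimax over all designs with at most $p$ views and all estimators, uniformly in $p_0\le p\le n$. In particular, $p_0$ views give an integrated squared error of order $n^{-\gamma/(2\gamma+1)}$. No design with $n$ rays improves on this order by more than the factor $(\log n)^{\gamma/(2\gamma+1)}$.*

The choice of directions is essential. The following is a smooth version of the regular polygon example of Gardner and McMullen (1980).

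**Proposition 3.7.** *If all angles of the design lie in $\phi_0+(\pi/p)\mathbb Z$, then every estimator satisfies $\sup_{g\in\mathcal G}\mathbb E\|\check g-g\|_{L^2}^2\ge cp^{-\gamma}$, even without noise.*

**Remark.** Our directions depend on $n$ and on the parameters of $\mathcal G$. The constant $p_0$ involves a compactness argument and is not explicit. We make no claim about the computational cost of the estimator.

## Appendix A. Proofs and technical details

For large $n$, condition (2.2) and $\gamma\ge2$ give
$$\Lambda^6\le R,\quad R^{4k_0+2}\le N^{1/8},\quad H\le RN^{-\gamma}\le\ell^2,\quad \omega\le N^{-\gamma}\le N^{1/2}\omega,\quad\log\Lambda\ge c\log p.\tag{A.1}$$
Integration by parts shows that for an interval $J\subset I$ and a Lipschitz function $F$,
$$\Big|\int_JfF\Big|\le\|f\|_I\,|J|^{1/2}\Big(\sup_J|F|+\int_J|F'|\Big).\tag{A.2}$$

For $s_1<s_2$ we have $g(s_1,t)=g(s_2,t)$ unless the segment between the two points meets $\Gamma(g)$. Hence $|m_{\phi,r}g(s_1)-m_{\phi,r}g(s_2)|$ is at most $2L$ times the length of $\Gamma(g)\cap\{s_1\le s\le s_2\}$. The total length of $\Gamma(g)$ is bounded (Section B.1), so $m_{\phi,r}g$ has total variation at most $C$ for every angle. For a view with $q$ rays and $\Psi(x)=F(x\cdot e)$, this fact and the Cauchy–Schwarz inequality give
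$$\Big|\mathbb E\langle Y,\Psi\rangle-\int g\Psi\Big|\le\frac{C\|F\|_\infty}q,\qquad\langle Y,\Psi\rangle-\mathbb E\langle Y,\Psi\rangle\ \text{ has scale }\ \frac{C\|F\|_{L^2[-1/2,1/2]}}{\sqrt q}.\tag{A.3}$$
We have $q\ge cn$ in blocks I and II, and $q\ge cn\Lambda^{-6}$ in block III.

### A.1. Proof of Lemma 3.1

The coefficients satisfy $|\lambda_\xi|\le2/|\xi|$ and $\sum|\lambda_\xi|^2=|J|$. By the definition of $c_{rl}$,
$$\sum_lc_{rl}e^{ily}=(iy)^r+O(|y|^M),\qquad|y|\le1.$$
The bands defining $F_2,\dots,F_M$ cover all frequencies $|\xi|\le n$, and $S^{-2}\le|\xi|S^{-j}\le S^{-1}$ in the $j$th band. Taking $y=\xi S^{-j}t$ and using $S^{r-M}\le1/n$, we obtain on $\mathcal B$
$$\sum_{j,l}c_{rl}F_j(s+lS^{-j}t)=t^r\sum_{|\xi|\le n}\lambda_\xi e^{i\xi s}+O\Big(\frac{\log n}n\Big).$$
The Fourier transform of $m_{\phi,r}g$ is $O(1/|\xi|)$. The omitted frequencies $|\xi|>n$ therefore contribute $O(1/n)$ to $\int_Jm_{\phi,r}g$.

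Since $S^{2r_0}=R^{1/8}$, we have $\|F_j\|_\infty\le CR^{1/8}\log n$ and $\|F_j\|_{L^2[-1,1]}\le CR^{1/8}|J|^{1/2}$. By (A.3), the bias of $\hat m_{\phi,r}(J)$ is $O(R^{1/8}n^{-1}\log n)$, which is $o(\omega|J|^{1/2})$ because $|J|\ge1/n$. Its random part has scale $CR^{-1/8}\omega|J|^{1/2}$. A union bound gives
$$\mathbb P(g\notin\hat{\mathcal G})\le Cn^2\exp(-cR^{1/4})\le1/n.$$

Let $f,\tilde g\in\hat{\mathcal G}$. Removing the largest grid interval from an interval $J\subset[-1/2,1/2]$ leaves a set of measure at most $\min(|J|,2/n)\le(2|J|/n)^{1/2}$. The moments are bounded, so $\|f-\tilde g\|_*\le C\omega$ and Proposition 2.3 applies.

(i) Take a smooth kernel $\psi$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\gamma\rceil-1$. Taylor's formula and (A.2) give
$$|\delta_i(s)|\le\Big|\int\delta_i(s+u)N\psi(Nu)\,du\Big|+CN^{-\gamma}\le CN^{1/2}\omega\le H.$$

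(ii) Every point of $\Gamma(\tilde g)$ lies on an $\alpha_0$-transversal line with angle in $\Phi_{\Lambda_0}$. By (i) it is within $H$ of $\Gamma(f)$. The roles of $f$ and $\tilde g$ can be exchanged.

(iii) Move the given point straight towards its nearest point $x\in\Gamma(\tilde g)$ until its distance lies in $(H,2H]$. By (ii) no edge of either image is crossed. The new point lies in the strip of Proposition 2.3 around $x$, and by (i) it is not between two corresponding graphs. So $f-\tilde g$ equals a partial sum of the differences $c_i-\tilde c_i$ there. $\square$

### A.2. Proof of Lemma 3.2

By Plancherel's theorem, Proposition 2.4 and, in block II, the Cauchy–Schwarz inequality,
$$\sum_l\|G_l\|_2^2\le CN\Lambda^{-1/2}\ \text{ (block II)},\qquad\sum_l\|G_l\|_2^2\le CN\Lambda^{-5}\ \text{ (block III)}.\tag{A.4}$$
In both cases $\sum_l\|G_l\|_2\le CN^{1/2}$. Put $E_l=W(\cdot/\ell)G_l$ and $E=\sum_lE_l$. The $G_l$ have frequencies in $[-N,N]$, so
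$$\sum_l\|E_l\|_1\le C(N\ell)^{1/2},\qquad\sum_l\|E_l\|_\infty\le CN,\qquad\sum_l\|E_l'\|_\infty\le CN^2.\tag{A.5}$$
Let $d=g-\tilde g$, and let $\delta(s)$ be the displacement of the graph through $x$. We claim that for every group
$$\Big|\int d\,\Psi+\tilde c\int\delta(s)E(s)\,ds\Big|\le CH/R.\tag{A.6}$$
Let $\bar a=\max_l|a_l|$. Then $\bar aN\le CR^{4k_0}$ and $\bar a\le\ell$.

*Step 1: localization.* On $\mathcal B$, the function $\Psi$ vanishes unless $|s'|\le C_1\ell$, where $C_1$ is a large constant. By Proposition 2.2(ii), $\Gamma(\tilde g)$ consists there of $k\le C\Lambda$ graphs $t'=\varrho_j(s')$, with $\varrho_j(0)=t_j$ and slopes at most $2\Lambda$. Points of this strip within $H$ of $\Gamma(\tilde g)$ lie in the disjoint sets
$$U_j=\{|s'|\le C_1\ell,\ |t'-\varrho_j(s')|\le3\Lambda H\}.$$
Each $U_j$ has area at most $C\Lambda\ell H$, and $|t'-t_j|\le C\Lambda\ell$ on it. By Lemma 3.1(iii) and (A.5), the complement of these sets contributes at most
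$$C\omega(N\ell)^{1/2}\le CH\ell^{1/2}$$
to $\int d\,\Psi$. On the sets $U_j$ we use $|d|\le2L$.

*Step 2: freezing the height.* On $U_j$ replace $t'$ by $t_j$ in $\Psi=\sum_lE_l((s'+a_lt')/\beta)$. The arguments change by at most $C\Lambda^2\bar a\ell$. Summed over $j$, the integral changes by at most
$$C\Lambda\cdot\Lambda\ell H\cdot N^2\Lambda^2\bar a\ell=C\Lambda^4(\bar aN)\,N\ell^2H.$$

*Step 3: aligning the windows.* Replace $W((s'+a_lt_j)/(\beta\ell))$ by $W(s'/(\beta\ell))$. The two differ by at most $C\Lambda\bar a/\ell$. By the Cauchy–Schwarz inequality in $s'$, the integral changes by at most
$$C\Lambda\cdot\Lambda H\cdot\frac{\Lambda\bar a}\ell\cdot\ell^{1/2}\sum_l\|G_l\|_2\le C\Lambda^3(\bar aN)(N\ell)^{-1/2}H.$$
Equation (2.3) gives
$$\sum_lG_l(u+a_lt_j/\beta)=\mathbf 1\{j=1\}\sum_lG_l(u).$$
The modified test function therefore vanishes on $U_j$ for $j\ge2$, and equals $E(s'/\beta)$ on $U_1$.

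*Step 4: changing coordinates.* The linear function $s'/\beta-s$ vanishes on the tangent at $x$ and has gradient at most $C\Lambda$. Points of $U_1$ are within $C(\Lambda^2\ell^2+\Lambda H)\le C\Lambda^2\ell^2$ of this tangent. Replacing $E(s'/\beta)$ by $E(s)$ thus costs at most
$$CN^2\cdot\Lambda^3\ell^2\cdot\Lambda\ell H=C\Lambda^4N^2\ell^3H.$$

*Step 5: the remaining edge.* By Proposition 2.3, almost everywhere on $U_1$,
$$d=\tilde c\,\big(\mathbf 1\{t>\tilde\rho+\delta\}-\mathbf 1\{t>\tilde\rho\}\big)+O(\omega).$$
For large $C_1$, the region between the two graphs over $|s|\le\ell$ lies in $U_1$. Hence
$$\int_{U_1}d\cdot E(s)=-\tilde c\int\delta E+O(\omega N\Lambda\ell H).$$

Since $\ell=N^{-3/4}$, each of the five errors is at most $C\Lambda^4(1+\bar aN)N^{-1/8}H$. By (A.1) this proves (A.6).

By (A.3) and (A.5), $|\mathbb EZ-\int d\,\Psi|\le CNR/n\le CH/R$. Let $K_N$ be the inverse Fourier transform of $W(\cdot/N)$. The two frequency sets partition a set containing the support of $\mu$, and $\sum w_\phi=1$. Therefore
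$$\mathbb E\hat\delta_x=\int\delta(s)W(s/\ell)\big(K_N(s)-K_{N/R}(s)\big)\,ds+O(H/R).$$

The kernel $K_1$ is a Schwartz function with integral one and vanishing higher moments, and $N\ell=N^{1/4}$. By Taylor's formula the term with $K_N$ equals $\delta(0)+O(N^{-\gamma})$.

For the term with $K_{N/R}$, apply (A.2) on the intervals $[jR/N,(j+1)R/N]$. On the $j$th interval, the supremum and the variation of $W(\cdot/\ell)K_{N/R}$ are at most $C(N/R)(1+|j|)^{-2}$. This term is thus at most
$$C\omega(N/R)^{1/2}=CR^{-1/4}(N/n)^{1/2}.$$
Finally $H/R=R^{-1/2}(N/n)^{1/2}$, and the lemma follows. $\square$

### A.3. Proof of Lemma 3.3

All views are independent. By (A.3) and (A.4), the centred variable $Z_{\rm II}$ has squared scale $CN\Lambda^{-1/2}/n$. The centred variable $Z_\phi$ has squared scale
$$C\,\frac{\Lambda^6}n\,|\beta_\phi|\,N\Lambda^{-5}=C\Lambda|\beta_\phi|\frac Nn,$$
where the factor $|\beta_\phi|$ comes from rescaling the argument. So the centred sum $\sum w_\phi Z_\phi$ has squared scale
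$$C\,\frac{\Lambda N}n\Big(\sum_{\phi\in\Phi(x)}|\beta_\phi|^{-1}\Big)^{-1}.$$

We have $|\beta_\phi|\le\Lambda_0|T(x)\cdot e_\phi|$, and the $j$th smallest value of $|T(x)\cdot e_\phi|$ over $\Phi_\Lambda$ is at most $\pi j/\Lambda$. By Proposition 2.2(i), $\Phi(x)$ omits at most $C\Lambda^{3/4}$ angles. Once $\Lambda$ exceeds a constant,
$$\sum_{\phi\in\Phi(x)}|\beta_\phi|^{-1}\ge c\sum_{C\Lambda^{3/4}<j\le\Lambda}\frac\Lambda j\ge c\Lambda\log\Lambda .$$
The lemma follows from $\log\Lambda\ge c\log p$ and $|\tilde c|\ge\kappa$. $\square$

### A.4. Proof of Theorem 3.4

All losses are bounded, so the event $\{g\notin\hat{\mathcal G}\}$ contributes $O(1/n)$. Suppose that $f,g\in\hat{\mathcal G}$, and put $\Delta_x=|\delta_x(f)-\delta_x(g)|$.

The displacements are bounded by $H$ and have Lipschitz derivatives, so near $s=0$ their derivatives are $O(H^{1/2})$. Over $|s|\le2H$, the graphs of $f$ and $g$ near $x$ therefore differ by at most $\Delta_x+CH^{3/2}$.

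The discs of radius $2H$ around the points of $\mathcal X$ cover the $H$-neighbourhood of $\Gamma(\tilde g)$, and $|\mathcal X|\le C/H$. Outside these discs, $|f-g|\le C\omega$ by Lemma 3.1(iii). Inside them, the same bound holds except between the two graphs. Using also Lemma 3.1(ii), we get
$$\|f-g\|_{L^1}\le C\Big(H\sum_x\Delta_x+H^{3/2}+\omega\Big),\qquad d_H(\Gamma(f),\Gamma(g))\le\max_x\Delta_x+CH^{3/2}.$$
By (A.1), $H^{3/2}+\omega\le CN^{-\gamma}$.

For $f=\hat g$, minimality gives $\sum_x\Delta_x\le2\sum_x|\hat\delta_x-\delta_x(g)|+1/n$. The analogous bound for the maximum holds for $f=\hat g_\infty$. Now apply Lemmas 3.2 and 3.3 and the maximal inequality for $|\mathcal X|\le Cn$ sub-Gaussian variables:
$$\mathbb E\|\hat g-g\|_{L^1}\le C\Big(N^{-\gamma}+\sqrt{\frac N{n\log p}}\Big),\qquad\mathbb E\,d_H(\Gamma(\hat g_\infty),\Gamma(g))\le C\Big(N^{-\gamma}+\sqrt{\frac{N\log n}{n\log p}}\Big).$$
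It remains to insert the two bandwidths and to use $\|\hat g-g\|_{L^2}^2\le2L\|\hat g-g\|_{L^1}$. $\square$

### A.5. Proof of Theorem 3.5

Let the design have $n_j$ rays with angle $\phi_j$. The angles $\vartheta\in[0,\pi)$ with $|e_\vartheta\cdot e_{\phi_j}|\ge1/(2p)$ for all $j$ form a set of measure at least $\pi/2$. Integrating over this set, we find $\vartheta$ with
$$\sum_j\frac{n_j}{|e_\vartheta\cdot e_{\phi_j}|}\le Cn\log p.\tag{A.7}$$

Fix a convex body $D\subset\{|x|\le1/4\}$ whose boundary is $C^\infty$ and contains a segment. Rotate it so that the segment has direction $e_\vartheta$. For an integer $N$, cut the middle half of the segment into $N$ equal pieces. On the $i$th piece attach, outside $D$, the region $P_i$ under a rescaled copy of $W$ of height $h=c_1N^{-\gamma}$. Its area $v$ is of order $N^{-\gamma-1}$. For small $c_1$, the indicator of $y+(D\cup\bigcup_{i\in A}P_i)$ belongs to $\mathcal G$ for all $A\subset\{1,\dots,N\}$ and $|y|\le1/8$.

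The Kullback–Leibler divergence between two such images that differ only in $P_i$ is
$$\mathrm{KL}_i(y)=\frac1{2\sigma^2}\sum_k\big(\mathcal R\mathbf 1_{y+P_i}(z_k)\big)^2 .$$
A ray with angle $\phi_j$ meets $P_i$ in a set of length at most $h/|e_\vartheta\cdot e_{\phi_j}|$, and these lengths integrate over $s$ to $v$. If $y$ is uniform on $\{|y|\le1/8\}$, then $y\cdot e_{\phi_j}$ has a bounded density. So each ray contributes at most $Cvh/|e_\vartheta\cdot e_{\phi_j}|$ on average over $y$. By (A.7), some $y$ satisfies
$$\frac1N\sum_i\mathrm{KL}_i(y)\le CN^{-2\gamma-1}n\log p.\tag{A.8}$$

*Integrated squared error.* Take $N=\lceil C_2(n\log p)^{1/(2\gamma+1)}\rceil$ with $C_2$ so large that (A.8) is at most $1/2$. By Pinsker's inequality, the corresponding total variation distances $\mathrm{TV}_i$ have average at most $1/2$. We now use Assouad's argument with $A$ uniformly distributed. Declare $P_i$ present if the mean of $\check g$ over $y+P_i$ exceeds $1/2$. A wrong decision costs at least $v/4$, and has probability at least $(1-\mathrm{TV}_i)/2$. The risk is therefore at least $Nv/16\ge cN^{-\gamma}$.

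*Hausdorff error.* Take $N=\lceil C_2(n\log p/\log n)^{1/(2\gamma+1)}\rceil$ with $C_2$ so large that (A.8) is at most $(\log N)/16$. The $N+1$ images with $|A|\le1$ have edge sets at mutual distance at least $h$. Their average divergence from the image with $A=\emptyset$ is at most $(\log N)/16$. Under these two conditions, Theorem 2.5 of Tsybakov (2009) states that every estimator has an error of at least $h/2$, with probability bounded away from zero, for one of the images. $\square$

### A.6. Proof of Proposition 3.7

In polar coordinates let $\Omega_\pm=\{r\le1/4\pm c_1p^{-\gamma}\sin p(\theta-\phi_0)\}$. For small $c_1$ both indicators belong to $\mathcal G$, and the symmetric difference has area at least $cp^{-\gamma}$. For $\phi\in\phi_0+(\pi/p)\mathbb Z$, the reflection $\theta\mapsto2\phi-\theta$ exchanges the two sets and maps every ray with angle $\phi$ to itself. Hence both images give the same distribution of the data. $\square$

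## Appendix B. Auxiliary results

### B.1. Proof of Proposition 2.2

Boundedly many squares from Definition 2.1 cover $\Gamma=\Gamma(g)$. So $\Gamma$ has length at most $C$, and for $h\le1$ an $h$-separated subset has at most $C/h$ points. For distinct $y,y'\in\Gamma$,
$$|\sin\angle(T(y),T(y'))|+|\sin\angle(T(y),y'-y)|\le C|y-y'|.\tag{B.1}$$
This follows from the local graph if $|y-y'|<\kappa$, and is trivial otherwise.

(i) Put
$$D(\phi)=\min_{y\in\Gamma}\big(|(y-x)\cdot e_\phi|+|T(y)\cdot e_\phi|\big).$$
We first show that $\{\phi\in[0,\pi):D(\phi)\le\alpha\}$ has measure at most $C\alpha^{1/4}$. We may assume $\alpha\le1$. Let $y$ attain the minimum for such an angle.

If $|y-x|\le2\alpha^{1/4}$, then $|T(x)\cdot e_\phi|\le C\alpha^{1/4}$ by (B.1). This confines $\phi$ to a set of measure $C\alpha^{1/4}$.

Otherwise take $y'$ in a fixed $\alpha^{1/2}$-net of $\Gamma$ with $|y'-y|\le\alpha^{1/2}$. Then $|y'-x|\ge\alpha^{1/4}$, and (B.1) gives $|(y'-x)\cdot e_\phi|\le C\alpha$. Each of the $C\alpha^{-1/2}$ net points thus accounts for angles of measure at most $C\alpha^{3/4}$. This proves the bound.

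The function $D$ is 2-Lipschitz. Each $\phi\in\Phi_\Lambda$ with $D(\phi)<1/\Lambda$ therefore starts an interval of length $\pi/\Lambda$ on which $D\le8/\Lambda$. These intervals are disjoint, so there are at most $C\Lambda^{3/4}$ of them.

(ii) In the strip, $|T\cdot e_\phi|\ge\alpha/2$. The projection of this part of $\Gamma$ to the $s$-interval is a proper local homeomorphism, so it consists of finitely many disjoint graphs with slopes at most $2/\alpha$. If $y\ne y'$ have the same $s$-coordinate, (B.1) gives $\alpha/2\le C|y-y'|$. This bounds the gaps and the number of graphs. Formula (2.1) holds because $g$ is constant between consecutive graphs. $\square$

### B.2. Proof of Proposition 2.3

*Matching the graphs.* Suppose a point of $\Gamma(g)$ is at distance more than $h$ from $\Gamma(\tilde g)$. On the disc of radius $h$ around it, $\tilde g$ is constant, while $g$ takes two values differing by at least $\kappa$ on sets of area at least $ch^2$. By symmetry,
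$$h:=d_H(\Gamma(g),\Gamma(\tilde g))\le C\|g-\tilde g\|_{L^1}^{1/2}.\tag{B.2}$$
Comparing chords of length about $h^{1/2}$ and using (B.1) shows that the tangents of the two edge sets, at points within distance $h$, make an angle $O(h^{1/2})$.

So there is a constant $c_0>0$ such that, if $\|g-\tilde g\|_{L^1}\le c_0$, the line is $3\alpha_0/4$-transversal for $g$. Proposition 2.2(ii) then applies to both images on a neighbourhood of $I$. Over $I$, each graph of one image is within $Ch$ of a graph of the other, and the gaps are bounded below. After decreasing $c_0$, the graphs correspond one to one, and graphs with different indices stay at least $c$ apart. The implicit function theorem bounds all graphs in $C^\gamma(I)$.

*Choice of $r_0$ and $\omega_0$.* We claim that $r_0\ge2k_0$ and $\omega_0$ can be chosen so that $\|g-\tilde g\|_*\le\omega_0$ implies $\|g-\tilde g\|_{L^1}\le c_0$. Otherwise there are differences $d_j$ of images with $\|d_j\|_{L^1}>c_0$ and $\|m_{0,r}d_j\|_{\mathbb R}\le1/j$ for all $r\le j$. The class $\mathcal G$ is relatively compact in $L^1$, since $\|g(\cdot+y)-g\|_{L^1}\le C|y|$. By (A.2), a limit point of $(d_j)$ is orthogonal to all polynomials. It has compact support, so it is zero, a contradiction.

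*The estimate.* Let $d=g-\tilde g$. By (2.1), every polynomial $Q$ satisfies
$$\int d(s,t)Q'(t)\,dt=\sum_j\big(\tilde c_jQ(\tilde\rho_j(s))-c_jQ(\rho_j(s))\big),\qquad s\in I.\tag{B.3}$$
Fix $i$ and put
$$Q_0(t)=\prod_{j\ne i}\frac{(t-\rho_j)(t-\tilde\rho_j)}{(\rho_i-\rho_j)(\rho_i-\tilde\rho_j)} .$$
Its coefficients are bounded Lipschitz functions of $s$. For $Q=(t-\tilde\rho_i)Q_0$ and for $Q=Q_0$, the left side of (B.3) is a combination of the moments $m_{\phi,r}d$, $r\le2k_0-2$, with bounded Lipschitz coefficients. By (A.2) its norm $\|\cdot\|_I$ is at most $C\|d\|_*$.

For the first choice, the right side of (B.3) equals $-c_i\delta_i$. This bounds $\|\delta_i\|_I$. For the second choice it equals
$$\tilde c_iQ_0(\tilde\rho_i)-c_i=\tilde c_i-c_i+B\delta_i,$$
where $B$ is bounded and Lipschitz because $Q_0(\rho_i)=1$. Integrating over $I$ and using (A.2) bounds $|c_i-\tilde c_i|$. $\square$

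### B.3. Proof of Proposition 2.4

The line crosses an edge and $\tilde g$ has compact support, so $k\ge2$.

*Block II.* Here $\beta=1$, $k\le k_0$, and $c\le|t_\nu|\le1$ for $\nu\ge2$. For $y=\xi/N$ put
$$\eta_j(y)=\min_{\nu\ge2}\big|1-e^{iR^jt_\nu y}\big|,\qquad\eta(y)=\max_{0\le j\le4k_0}\eta_j(y).$$
For $\xi\in\Xi$ we have $c/R\le|t_\nu y|\le1$, and so $\eta(y)\ge\eta_0(y)\ge c/R$.

Choose $j$ attaining the maximum, and put $\zeta_\nu=e^{iR^jt_\nu y}$. Give the slope $lR^j/N$ the coefficient of $\zeta^l$ in
$$\prod_{\nu\ge2}\frac{\zeta-\zeta_\nu}{1-\zeta_\nu},$$
and give all other views weight zero. This solves (2.3). Hence
$$|b(\xi)|\le\big(2/\eta(\xi/N)\big)^{k_0-1}.\tag{B.4}$$

We next show that $\eta$ is rarely small. Let $c/R\le z\le2$. The set $\{\eta_j\le z\}$ is covered by intervals of length $CzR^{-j}$, centred on at most $k_0$ arithmetic progressions with steps at least $R^{-j}$. An interval of length $CzR^{1-j}$ meets at most $C(1+zR)\le CzR$ of them. By induction on $j$, the set
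$$\{y\in[-1,1]:\eta_1(y)\le z,\dots,\eta_j(y)\le z\}$$
is covered by $CR(zR)^{j-1}$ intervals of length $CzR^{-j}$. Taking $j=4k_0$ gives
$$|\{y\in[-1,1]:\eta(y)\le z\}|\le Cz^{4k_0}.$$
Summing (B.4) over dyadic values of $z$, we obtain
$$\int_\Xi|b(\xi)|^4d\xi\le CN\sum_zz^{-4(k_0-1)}z^{4k_0}\le CN.$$

*Block III.* Let $m=\Lambda^5$, and consider the unit vectors
$$u_j=m^{-1/2}\big(e^{i\xi lt_j/(\beta\Lambda N)}\big)_{0\le l<m},\qquad j=1,\dots,k.$$
For $j\ne j'$ we have $c/\Lambda\le|t_j-t_{j'}|\le1$. The phase step $\theta=\xi(t_j-t_{j'})/(\beta\Lambda N)$ therefore satisfies $c\Lambda^{-3}\le|\theta|\le1$. Summing the geometric series gives
$$|\langle u_j,u_{j'}\rangle|\le\frac\pi{m|\theta|}\le C\Lambda^{-2}.$$
Since $k\le C\Lambda$, all eigenvalues of the Gram matrix are at least $1/2$ once $\Lambda$ exceeds a constant. So (2.3) is solvable, and its smallest solution satisfies $|b(\xi)|^2\le2/m$. $\square$
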